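# Validity of Sum-Product Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in sum-product networks (SPNs) rests on a theorem of Poon and Domingos: a complete and consistent SPN computes each of its marginals in a single evaluation. Earlier proofs expand the network into monomials, or first analyze how the children of a product can share variables. We give a proof that needs neither step. It fixes one unobserved variable, records three values at each node, and checks that the first is the sum of the other two. The check is a single induction with no auxiliary lemmas, and it treats decomposable and non-decomposable products alike.

## 1 INTRODUCTION

A marginal of a distribution over $d$ Boolean variables is a sum of up to $2^d$ terms. An SPN attempts to obtain this sum in one pass, by switching on both indicators of every unobserved variable. Poon and Domingos [10, Theorem 1] proved that the result is correct under two structural conditions, completeness and consistency.

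If the children of each product have disjoint scopes, the theorem is a routine exchange of sums and products. The difficulty is that consistency lets the scopes overlap. The original proof handles the overlap by multiplying out the network and matching the resulting monomials with states. Later treatments remove the overlap [9, 11] or assume it away [7, 8].

How much do we need to know about the overlap? If variables are summed out one at a time, very little. The only terms that could spoil a product involve a child evaluated at a value whose indicator it does not contain. The identity we are proving, applied to that child, already says that those terms are zero. The induction thus supplies the one structural fact it needs.

## 2 VALIDITY OF SUM-PRODUCT NETWORKS

We work in the setting of [10]. Each Boolean variable $X_i$ has two indicators, $x_i$ for $X_i=1$ and $\bar x_i$ for $X_i=0$, which are separate inputs to the network.

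**Definition 1** *An* SPN *is a finite directed acyclic graph with a root, in which every leaf is an indicator and every other node is a sum or a product. A product node multiplies the values of its children. A sum node $n$ adds them, giving child $c$ a weight $w_{nc}\ge 0$.*

Children are counted with multiplicity. A node *contains* an indicator if that leaf can be reached from it (a leaf contains itself). The *scope* of a node is the set of variables for which it contains an indicator. The variables of an SPN $S$ are those in the scope of its root.

*Evidence* $e$ assigns values to some of these variables, and a *state* $x$ assigns values to all of them. We write $x\in e$ if $x$ agrees with $e$. To evaluate $S$ on $e$, set the indicators that contradict $e$ to 0 and all the others to 1. The resulting value of the root is $S(e)$.

**Definition 2** *$S$ is* valid *if $S(e)=\sum_{x\in e}S(x)$ for every $e$.*

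**Definition 3** *$S$ is* complete *if, at each sum node, the children have equal scopes.*

**Definition 4** *$S$ is* consistent *if there is no product node and no $i$ for which one child contains $x_i$ and another contains $\bar x_i$.*

**Theorem 1 (Poon and Domingos)** *Every complete and consistent SPN is valid.*

*Proof.* Fix evidence $e$ and a variable $X_i$ that it leaves unassigned. Let $n_*$, $n_1$ and $n_0$ be the values of node $n$ on $e$, on $(e,X_i=1)$ and on $(e,X_i=0)$. The second of these inputs differs from the first only at $\bar x_i$, and the third differs from the first only at $x_i$. We show, by induction from the leaves, that every node with $X_i$ in its scope satisfies

$$n_*=n_1+n_0. \tag{1}$$

At the leaves $x_i$ and $\bar x_i$, this reads $1=1+0$ and $1=0+1$.

At a sum node, completeness puts $X_i$ in the scope of every child, so (1) is the weighted sum of the children's equations.

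At a product node, choose a child $c$ with $X_i$ in its scope, and let $r$ be the product of the other children (1 if there are none). Then

$$n_*=c_*r_*=c_1r_*+c_0r_*. \tag{2}$$

If no other child contains $\bar x_i$, then $r_*=r_1$. If one does, then by consistency $c$ does not contain $x_i$, so $c_1=c_*-c_0=0$. Either way, $c_1r_*=c_1r_1=n_1$. Symmetrically $c_0r_*=n_0$, which proves (1).

At the root, (1) says that $S(e)=S(e,X_i=1)+S(e,X_i=0)$. Applying this to each unassigned variable in turn gives $S(e)=\sum_{x\in e}S(x)$. □

The proof allows any fan-in and any sharing of subnetworks, and it uses no property of the weights.

For example, take $(x_1x_2+x_1\bar x_2)(x_1x_3+x_1\bar x_3)$ with empty evidence, and write the three values as $(n_*,n_1,n_0)$. For the unshared variable $X_2$, the factors have values $(2,1,1)$ and $(2,2,2)$, and (1) passes to the product because the second factor is constant. For the shared variable $X_1$, both have values $(2,2,0)$. Now $r_*\neq r_0$, but the discrepancy is multiplied by $c_0=0$.

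Poon and Domingos follow their theorem with remarks on a converse, on one-sided bounds and on multi-valued variables. Theorem 1 does not depend on these, but the same three values prove them too, so they also need no expansion. We now use non-negativity of the weights, which gives $0\le n_0,n_1\le n_*$.

*If all weights are positive and every subnetwork is valid over its own scope, then $S$ is complete and consistent.* Take $e$ empty. Validity gives (1) at every node with $X_i$ in its scope. Positivity gives $n_*>0$ everywhere, and switching off an indicator strictly lowers every node that contains it. At a sum node with $X_i$ in its scope, $0=n_1+n_0-n_*$ is the sum of $w_{nc}c_*$ over the children whose scope omits $X_i$, so there are no such children. At a product node, suppose $c$ contains $x_i$ and another child contains $\bar x_i$. Then $c_1=c_*-c_0>0$ and $r_*>r_1$, so (2) gives $n_*>n_1+n_0$, a contradiction. (Positivity is needed, as $(x_1+\bar x_1)(x_2+\bar x_2)+0\cdot x_1$ shows.)

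*Completeness alone gives $S(e)\ge\sum_{x\in e}S(x)$, and consistency alone gives the reverse inequality.* It suffices to prove the matching inequality in place of (1). Under completeness, repeat the induction, using $n_*\ge c_1r_*+c_0r_*\ge n_1+n_0$ at products. Under consistency, we prove $n_*\le n_1+n_0$ at all nodes. It holds at any node that lacks $x_i$ or $\bar x_i$, since $n_*$ then equals $n_0$ or $n_1$. Sums preserve it. In a product that contains both indicators, consistency confines $X_i$ to a single child, and the other children contribute a constant non-negative factor.

*Theorem 1 holds for variables with finitely many values.* Here there is an indicator $x_i^t$ for each value $t$, and consistency forbids two children of a product to contain indicators for different values of one variable. Let $n_t$ be the value of $n$ on $(e,X_i=t)$, and replace (1) by $n_*=\sum_t n_t$. Only the justification of $c_tr_*=c_tr_t$ changes. If no other child contains an $x_i^s$ with $s\ne t$, then $r_*=r_t$. If one does, then $x_i^s$ is the only indicator of $X_i$ in $c$. Hence $\sum_{u\ne s}c_u=c_*-c_s=0$, and so $c_t=0$.

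## 3 THIS PROOF AND OTHER PROOFS

Poon and Domingos [10] build on Darwiche's network polynomial [3]. They show that an SPN is valid if its expansion is its network polynomial, and then that complete and consistent SPNs have this property. At a product, they divide the scope into a shared part and two private parts and compare pairs of monomials on the shared part. Powers such as $x_i^2$ must be identified with $x_i$ along the way.

The shortest earlier route we know of is a streamlined form of this argument. It indexes the monomials by subcircuits, obtained by keeping one child of each sum and all children of each product. Choi and Darwiche [2] use it for *decomposable* circuits, in which the children of a product have disjoint scopes. De Colnet and Mengel [4, Section 2.4] record the corresponding facts for consistent circuits: the circuit is the sum of its terms, no term contains both indicators of a variable, and under completeness every term mentions every variable. Validity follows by identifying each term with a state and regrouping. This route constructs an auxiliary family of objects and establishes three facts about it, each by an argument over the network. The proof in Section 2 constructs nothing and establishes one fact, which is itself an instance of the marginalization being claimed.

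A second route reduces consistency to decomposability. Peharz et al. [9] show that the variables shared by the children of a consistent product are forced to a single state, and that complete and consistent SPNs can be made decomposable at polynomial cost. Zhao et al. [11, Lemma 5] give such a transformation using the expansion, and Martens and Medabalimi [6] sketch one. Our step $c_1=0$ is a one-variable form of the observation about shared variables. In those works the observation needs its own argument, and the decomposable case must still be proved. Here it is one subtraction in the induction hypothesis.

For decomposable networks, direct inductive proofs are standard [7, 8], including ones that sum out one variable or block of variables at a time (e.g., [5, Lemma B.1]). They rely on the variable occurring in exactly one child of a product, and so do not give Theorem 1. Our proof extends this familiar induction to all consistent networks at the cost of one sentence.

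The closest precedent for working with a single variable under consistency comes from Boolean synthesis. Akshay et al. [1, Theorem 2] study AND/OR circuits under the same condition, which they call weak decomposability. They prove the analogue of (1) with OR in place of addition, and iterate it to eliminate existential quantifiers. The overall plan of our proof is the same as theirs. Because OR is idempotent, their result needs no completeness and does not exclude counting a term twice. What we add is the treatment of products in (2), where cancellation in the exact identity makes the unwanted terms vanish.

## 4 CONCLUSION

The validity of complete and consistent SPNs follows from one equation, $n_*=n_1+n_0$. The indicators of a variable satisfy it, completeness carries it through sums, and consistency carries it through products. Shared variables need no separate theory, because the equation itself forces a node to vanish at any value of a variable in its scope whose indicator it lacks.

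## References

[1] S. Akshay, S. Chakraborty, S. Goel, S. Kulal, and S. Shah. What's hard about Boolean functional synthesis? In *Proc. CAV*, 2018. arXiv:1804.05507.

[2] A. Choi and A. Darwiche. On relaxing determinism in arithmetic circuits. In *Proc. ICML*, 2017. arXiv:1708.06846.

[3] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3):280–305, 2003.

[4] A. de Colnet and S. Mengel. A compilation of succinctness results for arithmetic circuits. In *Proc. KR*, 2021. arXiv:2110.13014.

[5] C. Klötergens, L. Schmidt-Thieme, and V. K. Yalavarthi. Probabilistic circuits for irregular multivariate time series forecasting. arXiv:2604.27814, 2026.

[6] J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[7] I. París, R. Sánchez-Cauce, and F. J. Díez. Sum-product networks: A survey. arXiv:2004.01167, 2020.

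[8] R. Peharz. *Probabilistic Circuits as Reasoning Machines in Artificial Intelligence (Part I)*. Habilitation thesis, Graz University of Technology. arXiv:2608.16565, 2026.

[9] R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos. On theoretical properties of sum-product networks. In *Proc. AISTATS*, PMLR 38:744–752, 2015.

[10] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *Proc. UAI*, 2011. arXiv:1202.3732.

[11] H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *Proc. ICML*, 2015. arXiv:1501.01239.
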